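# From Lazy to Rich: Provable Grokking in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking is often explained by a late transition from lazy training to feature learning. We prove this explanation, end to end, for a two-layer ReLU network of polynomial width. Both layers are trained from random initialization by gradient descent with constant step size and weight decay. The inputs are standard Gaussian in $\mathbb R^d$, the teacher is any centered quadratic form of fixed rank, and there are $n=d^{2-\chi}$ samples for a small constant $\chi>0$, too few for any kernel method to beat the zero predictor. We show that (i) the network first fits the data as a kernel machine; (ii) its test loss then stays at the trivial level while its training loss stays near zero; and (iii) its hidden layer eventually finds the teacher's directions, after which the test loss is vanishingly small. We also determine the limiting learning curve through the transition, and the grokking time up to an additive $o(1/(\eta\lambda))$ steps, where $\eta$ is the step size and $\lambda$ is the weight decay. This answers a question of Xu, Vardi and Safran (2026).

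## 1. Introduction

A neural network can fit its training set long before it starts to generalize. Power et al. (2022) called this *grokking*. A leading explanation is that the network first behaves like a kernel method, which memorizes the data, and only later learns features, which generalize (Lyu et al., 2024; Kumar et al., 2024; Mohamadi et al., 2024).

Parts of this explanation have been proved. Lyu et al. (2024) show that smooth homogeneous models with large initialization and small weight decay pass from a kernel predictor to a KKT point of a norm minimization problem. They deduce grokking for diagonal linear networks and for matrix completion. For a nonlinear network, a KKT point carries no generalization guarantee. Mohamadi et al. (2024) show that kernels fail on modular addition and that networks of small norm succeed, without proving that training finds such a network.

Xu, Vardi and Safran (2026) formulate what a complete result should contain: early overfitting, poor generalization long afterwards, and eventual generalization. They prove all three for ridge regression. There the features are fixed, and the delay is the time needed to forget the random initial weights. They ask whether the three stages can be proved for a neural network as the result of a lazy-to-rich transition.

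We answer this question affirmatively. Our task is low-rank quadratic regression, which contains phase retrieval and is close to the task on which Kumar et al. (2024) developed the lazy-to-rich account. The algorithm uses no layer-wise training, added noise, projection or fresh samples. Our contributions are as follows.

- We prove end-to-end grokking for two-layer ReLU networks (Theorem 4.2), at sample sizes where every kernel method fails (Proposition 4.1). The theorem has three components.
  - The network fits the data while its tangent kernel is constant up to scale, and it does not generalize (Theorem 4.3).
  - The teacher's directions then emerge in the hidden layer, strongest first, while the training loss remains small (Theorem 4.4).
  - Generalization persists after this transition (Theorem 4.5).
- We obtain the limiting test loss in closed form. It gives matching upper and lower bounds on the grokking time, including the constant inside the logarithm (Equations (5) and (6)).

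To our knowledge, no earlier theorem establishes all three stages for a randomly initialized ReLU network on a problem that requires feature learning. Section 5 discusses the restrictions on the teacher and on the hyperparameters.

### 1.1 Additional Related Work

Xu et al. (2024) prove that a ReLU network on XOR cluster data overfits after one step and generalizes later, with no long lower bound on the delay. Liu et al. (2023) relate grokking to the weight norm, Barak et al. (2022) identify hidden progress during plateaus, and Boursier et al. (2025) describe the slow drift along the interpolation manifold.

Several recent papers study the passage beyond the lazy regime. Pracher et al. (2026) reduce it to a system for the residual and one kernel eigenvalue. Kim (2026) shows that a homogeneous network relaxes toward the ridge predictor of its current kernel, and solves a trilinear model of modular addition from a symmetric initialization. Xu, Lin, Zhou and Xu (2026) analyze fitting and condensation for one-dimensional inputs, with assumptions on the later trajectory. Kumar and Sankaranarayanan (2026) prove delayed generalization on finite windows for ReLU networks with constructed initializations and orthogonalized updates. Montanari and Wang (2026) study a threshold for feature learning when $n$ is proportional to $d$, and connect it to grokking in phase retrieval.

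Separations between networks and kernels are known from other analyses (Wei et al., 2019; Bai and Lee, 2020; Li et al., 2020; Damian et al., 2022; Mahankali et al., 2023). Grokking requires the failure of the kernel and the success of the network to occur on one trajectory.

Our proof borrows several ideas. Factoring out the decay of the weights follows Lyu et al. (2024). That the nonlinear part of a tangent kernel acts as a multiple of the identity is central to Ghorbani et al. (2021) and Montanari and Zhong (2022). A hyperbolic sine links the lazy and rich regimes in Woodworth et al. (2020). Comparing with an idealized trajectory, with errors that grow about as fast as the signal, is the strategy of Mahankali et al. (2023).

### 1.2 Organization

Section 2 gives the setting and Section 3 an informal statement. Section 4 contains the theorems and Section 5 discusses their limits. The paper has no experiments. Appendix A contains the proofs, and Appendix B the technical lemmas that they use.

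## 2. Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=t_+=\max\{t,0\}$, with the convention $\sigma'(0)=0$. Asymptotic notation refers to $d\to\infty$ and is uniform in the iteration number. Constants $C$ may depend on the quantities declared fixed below. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le C(\ln d)^CB$. *High probability* means probability $1-o(1)$.

**Teacher and data generation.** Fix $K\ge1$ and nonzero reals $\mu_1,\dots,\mu_K$. For unknown orthonormal vectors $w_1^*,\dots,w_K^*\in\mathbb R^d$, the teacher is
$$N^*(x)=\sum_{k=1}^K\mu_k\psi_k(x),\qquad \psi_k(x)=\frac{(w_k^*\cdot x)^2-1}{\sqrt2}.\tag{1}$$
After centering and diagonalization, every two-layer network with a fixed number of quadratic neurons has this form. The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors, and $y_i=N^*(x_i)$.

**Student and training.** The student is $N(x;\theta)=\sum_{j=1}^ma_j\sigma(w_j\cdot x)$. We initialize independently with $a_j$ uniform on $\{\pm\nu\}$ and $w_j\sim\mathcal N(0,\nu^2I_d/d)$. Let
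$$L_n(\theta)=\frac1{2n}\sum_{i=1}^n\big(N(x_i;\theta)-y_i\big)^2,\qquad L(\theta)=\mathbb E_x\big(N(x;\theta)-N^*(x)\big)^2.$$
The zero predictor has test loss $|\mu|^2$. All parameters follow gradient descent (GD) with weight decay:
$$\theta^{(t+1)}=(1-\eta\lambda)\theta^{(t)}-\eta\nabla L_n(\theta^{(t)}).\tag{2}$$

**Assumption 2.1.** Fix $C_0\ge8$ and exponents
$$0<\chi<\frac1{2K+3},\qquad 0<\zeta\le\min\Big\{\frac\chi{16},\frac{1-(2K+3)\chi}{32}\Big\}.$$
For a sufficiently small constant $c_1>0$,
$$n=\lceil d^{2-\chi}\rceil,\quad\lambda=d^{-\zeta},\quad d^8\le m\le d^{C_0},\quad d^2\le m\nu^2\le\sqrt m,\quad 0<\eta\le\frac{c_1}{m\nu^2}.\tag{3}$$

The endpoint $m\nu^2=\sqrt m$ is the usual neural tangent kernel (NTK) scaling (Jacot et al., 2018). In that parameterization the step size is $\eta\sqrt m$, which may be a constant, and the weight decay is $\lambda/\sqrt m$.

## 3. Informal Results

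Following Xu, Vardi and Safran (2026), let $t_1$ be the last step at which the training loss is at least $\epsilon$. Let $t_2$ be the first step at which the test loss is at most $c$.

**Informal Theorem (End-to-end lazy-to-rich grokking).** *A wide two-layer ReLU network, trained by GD with weight decay, learns a low-rank quadratic teacher from polynomially fewer samples than any kernel method needs. It fits the data by step $t_1=\tilde O\big(n/(\eta m\nu^2d)\big)$. It does no better than the zero predictor until the squared norm of its weights has fallen to order $n/(d\ln d)$. The test loss then decays exponentially to $o(1)$ and stays there. The ratio $t_2/t_1$ can be made larger than any given power of $d$.*

## 4. Grokking in Two-Layer ReLU Networks

### 4.1 Warmup: Fixed Features Cannot Generalize

We first record that no fixed kernel can account for the generalization that we prove. This is a standard dimension argument (cf. Kamath et al., 2020).

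**Proposition 4.1 (Failure of kernel methods).** *Let the frame $(w_k^*)$ be uniformly random. Let $\hat N$ be any predictor in the span of $\mathcal K(x_1,\cdot),\dots,\mathcal K(x_n,\cdot)$, where the kernel $\mathcal K$ is independent of the frame. Then the expected test loss of $\hat N$ is at least $|\mu|^2-C(n/d^2+1/d)$.*

### 4.2 Grokking with Quadratic Teachers

Define the decaying scale $M_t$ and the threshold $\tau_t$ by
$$M_t=m\nu^2(1-\eta\lambda)^{2t},\qquad\tau_t=\frac{\sqrt\pi}8\,M_t\,\frac dn\,\ln\frac{d^2}n.\tag{4}$$
Let $t_L$ be the first step with $M_t\le(n/d)^{5/4}$, and let $t_R$ be the first step with $M_t\le1/(\lambda\ln\ln d)$. Then $\tau_{t_L}\to\infty$ and $\tau_{t_R}\to0$. Put $t_{\max}=d^{1/3}/\eta$, which exceeds $t_R$ by a power of $d$.

**Theorem 4.2 (End-to-end provable grokking for two-layer ReLU networks).** *Under Assumption 2.1, with high probability, the following hold for all $t\le t_{\max}$.*

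1. *If $t\ge n\ln^2d/(\eta m\nu^2d)$, then $L_n(\theta^{(t)})=o(1)$.*
2. *If $t\le t_L$, then $L(\theta^{(t)})\ge|\mu|^2-o(1)$.*
3. *If $t\ge t_L$, then*
$$L(\theta^{(t)})=\sum_{k=1}^K\min\{\mu_k^2,\tau_t^2\}+o(1).\tag{5}$$

*In particular, fix $\epsilon>0$ and $c\in(0,|\mu|^2)$, and let $\tau(c)>0$ solve $\sum_k\min\{\mu_k^2,\tau^2\}=c$. Over this horizon,*
$$t_1\le\frac{n\ln^2d}{\eta m\nu^2d},\qquad t_2=\frac1{2\eta\lambda}\left(\ln\frac{\sqrt\pi\,m\nu^2d\,\ln(d^2/n)}{8n\,\tau(c)}+o(1)\right).\tag{6}$$
*Finally, there is $\eta_0(d,m)>0$ such that, if also $\eta\le\eta_0$, all these statements hold with $t_{\max}=\infty$.*

Here is the intuition. Let $\beta_k$ be $1/\sqrt\pi$ times the residual along $\psi_k$, accumulated over training. It has two effects. First, every neuron moves slightly toward individual training points, by an amount linear in $\beta_k$. This changes the training outputs and has almost no effect on test outputs. Second, the coordinate of each neuron along $w_k^*$, initially of relative size $d^{-1/2}$, is multiplied by $e^{\pm\beta_k}$. This changes training and test outputs alike. Since the network must keep fitting the data,
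$$\mu_k\approx M_t\Big(\underbrace{\frac{\sqrt\pi\,d}{4n}\,\beta_k}_{\text{memorized}}+\underbrace{\frac{\sinh2\beta_k}{2\sqrt\pi\,d}}_{\text{learned}}\Big).\tag{7}$$
As weight decay lowers $M_t$, it forces $|\beta_k|$ up. The learned term is negligible until $|\beta_k|\approx\frac12\ln(d^2/n)$, and then it absorbs almost all further change. The memorized term is therefore capped at $\tau_t$, which gives (5).

Equation (6) separates the roles of the hyperparameters, within the ranges (3).

- **Weight decay $\lambda$.** The time $t_2$ is proportional to $1/\lambda$, and the bound on $t_1$ does not involve $\lambda$.
- **Width $m$ and initialization scale $\nu^2$.** Only the product $m\nu^2$ matters. Increasing it lowers the bound on $t_1$ and raises $t_2$, and $t_2/t_1\ge m\nu^2d/(Cn\lambda\ln d)$. When $m\nu^2=o(\sqrt m)$, the initial function is negligible, so the plateau is not caused by initial noise.
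- **Sample size $n$.** More data shortens the plateau, through the term $-\ln n/(2\eta\lambda)$.
- **Teacher spectrum.** Direction $k$ starts to be learned when $\tau_t=|\mu_k|$.

We now state the three stages separately. Each theorem holds under Assumption 2.1, with high probability.

**Theorem 4.3 (Overfitting in the lazy regime).** *For $t\le t_L$, the tangent kernel matrix of the training set equals $(1\pm o(1))(1-\eta\lambda)^{2t}$ times its initial value in the semidefinite order, and $L(\theta^{(t)})\ge|\mu|^2-o(1)$. If also $t\ge n\ln^2d/(\eta m\nu^2d)$, then $L_n(\theta^{(t)})\lesssim\lambda^2$.*

**Theorem 4.4 (Feature learning).** *For $t_L\le t\le t_R$, we have $L_n(\theta^{(t)})\lesssim\lambda^2$ and $|\theta^{(t)}|^2=(2+o(1))M_t$. Moreover,*
$$\Big\|N(\cdot;\theta^{(t)})-\sum_k\operatorname{sgn}(\mu_k)(|\mu_k|-\tau_t)_+\,\psi_k\Big\|_{L^2}=o(1),$$
$$\sum_j\big(w_j^{(t)}\cdot w_k^*\big)^2=2\sqrt\pi\,(|\mu_k|-\tau_t)_++o(1)+O(M_t/d).$$

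An average direction carries squared weight about $M_t/d$. By step $t_R$, each teacher direction carries more than $d^{1-\zeta}$ times as much, although most neurons have turned only slightly. This growth of task-specific features is what we mean by the rich regime.

**Theorem 4.5 (Generalization persists).** *For $t_R\le t\le t_{\max}$, both $L_n(\theta^{(t)})$ and $L(\theta^{(t)})$ are $o(1)$. If $\eta\le\eta_0(d,m)$, this holds for all $t\ge t_R$.*

## 5. Discussion and Future Directions

We have shown that a ReLU network can grok for the reason that the lazy-to-rich account proposes. Weight decay forces the network to keep refitting the data, and the same small residual amplifies the teacher's directions until they take over.

The result has limits. The teacher is quadratic. The sample size lies between $d^{2-1/(2K+3)}$ and $d^2$, which for phase retrieval means $d^{9/5}\ll n\ll d^2$. We expect the same behavior for $n$ nearly linear in $d$, but our bounds on changing activation patterns do not reach that range. The weight decay is a small negative power of $d$, and we do not cover $\lambda\to0$ at fixed $d$. The $o(1)$ terms may decay slowly: our final bound on the test loss is $O(1/\ln\ln d)$. We also have no estimate of $\eta_0$. It enters only for $t>d^{1/3}/\eta$, because GD with a fixed step need not decrease a nonsmooth objective.

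Teachers of higher degree are a natural next step. There we expect a few neurons to align far ahead of the others, so a different reference trajectory would be needed.

## Impact Statement

This is a mathematical study of training dynamics, and we foresee no direct societal consequences.

## A. Missing Proofs

**Proof of Proposition 4.1.** The map $S\mapsto\langle S,xx^\top-I\rangle/\sqrt2$ is an isometry from symmetric matrices into $L^2$. The teacher corresponds to $S=\sum_k\mu_kw_k^*w_k^{*\top}$. Its component along $I$ has squared norm $O(1/d)$. Its traceless component has isotropic second moment in dimension $d(d+1)/2-1$, because rotations act irreducibly on traceless symmetric matrices. The projection of $N^*$ onto an independent subspace of dimension at most $n$ therefore has expected squared norm $O(n/d^2+1/d)$. ∎

**Proof of Theorem 4.2.** Items 1–3 and the last assertion follow from Theorems 4.3–4.5, since the $\psi_k$ are orthonormal and $\tau_{t_R}=o(1)$. The function $\tau\mapsto\sum_k\min\{\mu_k^2,\tau^2\}$ is strictly increasing near $\tau(c)$, so $\tau_{t_2}=\tau(c)+o(1)$. Taking logarithms in (4) gives (6). ∎

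To prove the three stages, we construct an explicit reference trajectory (A.2), show that it almost follows GD (A.3), and compare the true trajectory with it (A.4 and A.5). After $t_R$, a bound on the regularized objective suffices (A.6). We work throughout on the high-probability events of Appendix B.

### A.1 Rescaled Dynamics

Rotate so that the $w_k^*$ are the first $K$ coordinate vectors. Split $x=(z,\tilde x)$ and $w=(u,\tilde w)$ with $z,u\in\mathbb R^K$, and identify $\tilde w$ with $(0,\tilde w)$. Put
$$\kappa=\frac dn,\quad q=(1-\eta\lambda)^2,\quad h=\frac\eta{1-\eta\lambda},\quad s_t=\frac1{M_t},\quad\rho_t=\frac{s_t}\kappa,\quad\hat\rho_t=\min\{\rho_t,1\},\quad c_0=\frac1{\sqrt{2\pi}}.$$
We often omit the index $t$. Assumption 2.1 gives
$$d^{-1}\le\kappa\le d^{-4/5},\quad d\kappa\sim d^\chi,\quad\lambda\ge d^{-1/80},\quad hM_t\le2c_1,\quad h\le d^{-2},\quad h\lambda t_R\le C\ln d.$$
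Also $1-q\sim2h\lambda$, $s_{t_L}\sim\kappa^{5/4}$ and $s_{t_R}\sim\lambda\ln\ln d$.

Let $\theta_t=\theta^{(t)}/(\nu(1-\eta\lambda)^t)$. From now on, $(a_j,w_j)=(a_j,u_j,\tilde w_j)$ denotes neuron $j$ of $\theta_0$, so $a_j=\pm1$. Neuron $j$ of a general parameter $\theta$ is $\theta^j$, and $\|\theta\|^2=\operatorname{avg}_j|\theta^j|^2$. Let $f(\theta)=N(\cdot;\theta)/m$, so that the trained network is $M_tf(\theta_t)$.

We identify a function with its vector of training values, and give $\mathbb R^n$ the averaged inner product $\langle\cdot,\cdot\rangle_n$ with norm $|\cdot|_n$. Let $J(\theta)$ be the Jacobian of $f$. Then $\|J(\theta)\|\le C\|\theta\|$. If $\theta^j=(a,w)$, the adjoint is
$$(J(\theta)^*\xi)^j=(w\cdot g,\;ag),\qquad g=\langle\xi,\sigma'(w\cdot x)x\rangle_n.$$

Write $J_t=J(\theta_t)$, let $\tilde J_t$ be the average of $J$ over the segment $[\theta_t,\theta_{t+1}]$, and let $r_t=y-M_tf(\theta_t)$. By homogeneity, (2) becomes
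$$\theta_{t+1}=\theta_t+hJ_t^*r_t,\qquad r_{t+1}=(1-q)y+q\,(I-hM_t\tilde J_tJ_t^*)r_t.\tag{8}$$
While $\|\theta_t\|\le C$, expanding the square and using that $c_1$ is small gives, for every $\xi$,
$$|(I-hM\tilde JJ^*)\xi|_n^2\le\big(1+2hM\|\tilde J-J\|^2\big)|\xi|_n^2-\tfrac54hM\|J^*\xi\|^2.\tag{9}$$

We also need a one-sided version of balancedness (Du et al., 2018). In the original variables, one step maps $D=|w|^2-a^2$ to $qD+\eta^2(a^2|g|^2-(w\cdot g)^2)\ge(q-\eta^2|g|^2)D$. If $\eta|r_t|_n\le1/4$, this is at least $q\min\{D,0\}$. That condition holds in each induction below, since there $|r_t|_n\le CM_0$. Hence every neuron $(a,w)$ of $\theta_t$ satisfies
$$a^2\le|w|^2+\tilde O(d^{-1/2}).\tag{10}$$

### A.2 The Reference Trajectory

**Admissible vectors.** Let $\varphi_1,\dots,\varphi_{K'}$ consist of $\psi_1,\dots,\psi_K$, followed by the orthonormal Hermite polynomials of degree four in $z$. Let $\cos_{ii'}$ be the cosine of the angle between $\tilde x_i$ and $\tilde x_{i'}$. Define the $n\times n$ matrix
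$$A_{ii}=0,\qquad A_{ii'}=\frac2\pi\Big(\cos_{ii'}^2-\frac1{d-K}\Big)\quad(i\ne i').$$
It is independent of the labels, and $\|A\|\le d^{-\chi/4}$ by Lemma B.2.

An *admissible vector* is an expression $\alpha=\sum_kp_k(A)\varphi_k$, where each $p_k$ has real Taylor coefficients and is analytic near the complex disc $|\omega|\le1/2$. Set
$$\|\alpha\|_*=\max_k\sup_{|\omega|\le1/2}|p_k(\omega)|,\qquad[p]=\frac1n\operatorname{tr}p(A),\qquad\bar\alpha=\sum_k[p_k]\varphi_k.$$
For admissible $B$, the memorizing displacement of neuron $j$ is
$$v_j(B)=\tfrac12\langle B,\operatorname{sgn}(\tilde w_j\cdot\tilde x)\tilde x\rangle_n-c_0\langle B,1\rangle_n\tilde w_j.$$
Lemma B.3(a) gives, for all $i,j$,
$$|v_j(B)|+|v_j(B)\cdot\tilde x_i|+|\langle B,x\rangle_n|\lesssim\sqrt\kappa\,\|B\|_*,\qquad|v_j(B)\cdot\tilde w_j|+|\langle B,1\rangle_n|\lesssim\frac{\|B\|_*}{\sqrt n}.\tag{11}$$

**The learned function.** For $\beta\in\mathbb R^K$ and $a=\pm1$, let $\gamma_k^a=e^{2a\beta_k}/d$ and $T^2=\max_{k,a}\gamma_k^a\ge1/d$. Define
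$$F_\beta(z)=\frac{c_0}2\sum_{a=\pm1}a\,e^{2aP}\Big(1+\sum_k\gamma_k^az_k^2\Big)^{1/2},\qquad Q_k(\beta)=\mathbb E[F_\beta\varphi_k],$$
where $P=P(\beta)$ is the unique number for which $\mathbb EF_\beta=0$. These quantities are smooth in $\gamma\in[0,1]^{2K}$ and vanish when $\gamma^+=\gamma^-$. For $T\le1$, Taylor expansion in $\gamma$ gives $|P|\le C|\gamma^+-\gamma^-|$, $|\nabla_\beta P|\le CT^2$, and
$$Q_k=\mathbf 1\{k\le K\}\frac{\sinh2\beta_k}{2\sqrt\pi\,d}+O(T^4),\qquad\Big|F_\beta-\sum_kQ_k\varphi_k\Big|\le CT^6(1+|z|^6).\tag{12}$$
The gradient in $\beta$ of the $O(T^4)$ term is also $O(T^4)$. The last bound holds because the second-order Taylor polynomial has degree at most four in $z$ and is even in each coordinate.

**The recursion.** Put $\mu_k=0$ for $k>K$. For $t\ge t_L$, define functions of $\omega$ by
$$p_{k,t}=\mu_k-M_t\Big(Q_k(\beta_t)+\frac\kappa4(1+\omega)B_{k,t}\Big),\qquad B_{k,t+1}=B_{k,t}+hp_{k,t},\tag{13}$$
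where $\beta_{k,t}=[B_{k,t}]/\sqrt\pi$ for $k\le K$. The initial condition is
$$B_{k,t_L}(\omega)=\frac{s_{t_L}\mu_k}{1+\omega}\Big(\frac\kappa4+\frac{[(1+\omega)^{-1}]}{\pi d}\Big)^{-1}.$$
Let $\alpha_t^\circ=\sum_kp_{k,t}(A)\varphi_k$ and $B_t=\sum_kB_{k,t}(A)\varphi_k$. Put $b_{k,t}=[p_{k,t}]$ and $b_{0,t}=(P(\beta_{t+1})-P(\beta_t))/(hc_0)$. The *reference residual* is
$$\alpha_t=(I-\Pi)(\alpha_t^\circ+b_{0,t}),$$
where $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto the linear functions of $x$.

Let $\bar u_j=(e^{a_j\beta_k}u_{jk})_k$ and $\vartheta_j=(|\bar u_j|^2-|u_j|^2)/4$. The *reference network* $\bar\theta_t$ has neurons
$$\bar a_j=a_je^{a_jP+\vartheta_j},\qquad\bar w_j=e^{a_jP-\vartheta_j}\big(\bar u_j,\ \tilde w_j+a_jv_j(B_t)\big).\tag{14}$$

**Lemma A.1 (The recursion).** *The following hold for $t_L\le t\le t_R$.*

*(a) We have $\|\alpha^\circ\|_*\lesssim\lambda\hat\rho$, $\|B\|_*\lesssim\hat\rho$ and $|b_0|\lesssim\lambda\hat\rho T^2$. For $k>K$, $|b_k|\le C(s+d^{-3/4})$.*

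*(b) For $k\le K$, Equation (7) holds up to an additive $o(1)$. Consequently,*
$$|\beta|\le C\min\{\rho,\ln d\},\quad|\gamma^+-\gamma^-|\le Cs,\quad T^2\le C(s+1/d),\quad s\lesssim\hat\rho\,(T^2+\kappa).$$

*(c) Let $g_t=(1+o(1))\max_{1\le k\le K}|b_{k,t}|/\sqrt\pi+C(s_t+d^{-3/4})$, for any given nonnegative $o(1)$ term and constant $C$. Let $G_t=\exp\big(h\sum_{t_L\le t'<t}g_{t'}\big)$. Then $T_t\sqrt d\le CG_t$, and*
$$G_t\le C\ \text{ if }\rho_t\le1,\qquad G_t\le d^{o(1)}(d\kappa)^{K/2}\sqrt{\rho_t}\ \text{ if }\rho_t\ge1.$$
*If $t'\le t$ and $\rho_{t'}\ge\ln^2d$, then $G_t/G_{t'}\lesssim s_t/s_{t'}$.*

*Proof.* We show by induction that $\|\alpha^\circ\|_*\le\lambda\hat\rho\ln^2d$ and $T^2\le(s+1/d)\ln d$. At $t_L$ we have $|\beta|\le C\kappa^{1/4}$. The initial condition cancels the linear terms in (13), so each $p_k$ is constant in $\omega$, and
$$|p_k|\le CM(|\beta|^3/d+d^{-2})=o(\lambda\kappa^{1/4}).$$

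Assume the bounds up to time $t$. Summing gives $\|B\|_*\lesssim\hat\rho$. Apply $[\cdot]$ to (13). The quantities $b_k$, $MT^4$ and $M\kappa[\omega B_k]$ are all $o(1)$, the last because $\|A\|\le d^{-\chi/4}$. This proves (7). Both of its terms have the sign of $\beta_k$, which gives the rest of (b). Since $\beta$ changes by $O(h)$ in one step, the bound on $T$ holds at time $t+1$.

Put $x=hM\kappa/4$. On the disc, $|1-x(1+\omega)|\le1-x/2$. For $k>K$, this and (13) give $\sup|B_k|\le(8/\kappa)\max_{t'\le t}|Q_k(\beta_{t'})|$. Hence, also at time $t+1$,
$$\sup|p_k|\le CM(s+1/d)^2\le C(s+d^{-3/4}).$$

For $k\le K$, (13) gives
$$p_{k,t+1}=(1-q)\mu_k+q\big((1-x(1+\omega))p_{k,t}-M_t(Q_k(\beta_{t+1})-Q_k(\beta_t))\big).$$
Apply $[\cdot]$ and use (12). We have $M\kappa[\omega p_k]=o(\lambda)$ and $MT^4\|\alpha^\circ\|_*=o(\lambda)$. So for some $\beta'$ between $\beta_{k,t}$ and $\beta_{k,t+1}$,
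$$b_{k,t+1}=(1-hD_t)\,b_{k,t}+2h\lambda(\mu_k+o(1)),\qquad D_t=qM_t\Big(\frac\kappa4+\frac{\cosh2\beta'}{\pi d}\Big).\tag{15}$$
By (b), $hD_t\le1$ and $1/D_t\le C\min\{\rho_t,\ln d\}$. The latter bound is nondecreasing in $t$, so $|b_{k,t+1}|\le C\lambda\min\{\rho_t,\ln d\}$.

Since $[\omega]=0$, the centered function $\hat p=p_k-b_k$ obeys
$$\hat p_{t+1}=q\big((1-x(1+\omega))\hat p_t-x\omega b_{k,t}+x[\omega\hat p_t]\big).$$
Thus $\sup|\hat p_{t+1}|\le(1-x/4)\sup|\hat p_t|+x|b_{k,t}|/2$, and so $\sup|\hat p_{t+1}|\le2\max_{t'\le t}|b_{k,t'}|$. Altogether $\|\alpha^\circ_{t+1}\|_*\le C\lambda\hat\rho\ln d$, which closes the induction. The bound on $b_0$ follows from $|\nabla P|\le CT^2$.

For (c), the first claim follows from $|\beta_{k,t+1}-\beta_{k,t}|\le hg_t$. The term $C(s+d^{-3/4})$ contributes $O(\ln\ln d)$ to $\ln G_{t_R}$, and $o(1)$ while $\rho\le\ln^2d$. By (15), $\operatorname{sgn}(\mu_k)b_{k,t}\ge-|b_{k,t_L}|$. Hence $h\sum_{t'<t}|b_{k,t'}|\le\sqrt\pi|\beta_{k,t}|+o(1)$. While $\rho\le\ln^2d$, this gives
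$$\ln G_t\le(1+o(1))\sum_k|\beta_{k,t}|+o(1),\qquad e^{|\beta_k|}\lesssim\sqrt{d\kappa}.$$
Once $\rho\ge\ln^2d$, the memorized term in (7) is $o(1)$, so $D_t=2|\mu_k|/\sqrt\pi+o(1)$. By (15), $|b_k|/\sqrt\pi$ is then at most $(1+o(1))\lambda$, plus an exponentially decaying term that contributes $O(\lambda\ln d)$ to $\ln G$. So $G_t/G_{t'}\lesssim(s_t/s_{t'})^{1/2+o(1)}$ in this range. The remaining claims follow. ∎

By (11) and Lemma A.1, $\bar\theta_t$ is $\delta$-regular in the sense of Lemma B.4, with $\sqrt{s_t}\le\delta\lesssim\sqrt{s_t}$.

### A.3 The Reference Almost Follows Gradient Descent

Errors will be measured by the nondecreasing quantity
$$E_t=\hat\rho_t\,\kappa^{3/4}+\hat\rho_t^{1/2}d^{-3/4}\ \ge\ \kappa.$$

**Lemma A.2 (Outputs of the reference).** *Let $\bar\xi_t=y-M_tf(\bar\theta_t)-\alpha_t$. With high probability, for $t_L\le t\le t_R$,*
$$|\bar\xi|_n\lesssim d^{-1/4}+s,\qquad\sqrt s\,|\bar\xi|_n\lesssim ET\sqrt d+\lambda s^{3/2},\qquad\|f(\bar\theta)-F_\beta\|_{L^2}=o(s).$$

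*Proof.* Fix $i$. The value $f(\bar\theta)(x_i)$ is the average over neurons of
$$ae^{2aP}\sigma(X+Y+aZ),\qquad X=\tilde w\cdot\tilde x_i,\quad Y=\bar u\cdot z_i,\quad Z=v(B)\cdot\tilde x_i.$$
Given the data, these summands are independent and sub-Gaussian with parameter $\tilde O(\sqrt d)$. A net over $(B,\beta)\in\mathbb R^{n+K}$ shows that the average is within $\tilde O(\sqrt{dn/m})\lesssim s/\sqrt d$ of its expectation over one neuron, uniformly in $t$. To compute that expectation, write
$$\sigma(X+Y+aZ)=\sigma(X+Y)+aZ\sigma'(X)+S(aZ),\qquad S(b)=\int_0^b\big(\sigma'(X+Y+b')-\sigma'(X)\big)db'.$$

*First term.* Its contribution is $F_\beta(z_i)$, with the $1$ under the square root replaced by $|\tilde x_i|^2/d=1+\tilde O(d^{-1/2})$. The derivative with respect to that entry is $\tilde O(|P|+|\gamma^+-\gamma^-|)=\tilde O(s)$. The error is therefore $\tilde O(s/\sqrt d)$.

*Second term.* Its contribution is $\cosh2P=1+O(s^2)$ times
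$$\frac1n\sum_{i'}B_{i'}\,(\tilde x_i\cdot\tilde x_{i'})\frac{\arcsin\cos_{ii'}}{2\pi}-\frac{|\tilde x_i|}{2\pi\sqrt d}\langle B,1\rangle_n.$$
In the sum, $B_i/n$ has coefficient $d/4+\tilde O(\sqrt d)$. For $i'\ne i$, the coefficient is $dA_{ii'}/4+1/(2\pi)+\tilde O(d^{-1/2})$. The constants $1/(2\pi)$ cancel against the last term, and Lemma B.3(a) bounds the remainders. The result is $\frac\kappa4((I+A)B)_i+\tilde O(s/\sqrt d)$.

*Third term.* Let $\tilde w'$ be the projection of $\tilde w$ orthogonal to $\tilde x_i$, and put
$$Z'=\frac1{2n}\sum_{i'\ne i}B_{i'}\operatorname{sgn}(\tilde w'\cdot\tilde x_{i'})\,(\tilde x_{i'}\cdot\tilde x_i).$$
By Lemma B.1(c), passing from $\tilde w$ to $\tilde w'$ changes a fraction $\tilde O(d^{-1/2})$ of the signs. Lemma B.3(a) and Fubini's theorem then give, outside a set of neurons of measure $d^{-\omega(1)}$,
$$|Z|+|Z'|\lesssim\hat\rho\sqrt\kappa,\qquad|Z-Z'|\lesssim\hat\rho\sqrt\kappa\,d^{-1/4}.$$
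The difference $|S(aZ)-S(aZ')|$ is at most $|Z-Z'|$, and it vanishes unless $|X|\lesssim T+\hat\rho\sqrt\kappa$. Replacing $Z$ by $Z'$ thus costs $\tilde O(\hat\rho\sqrt\kappa\,d^{-1/4}(T+\hat\rho\sqrt\kappa))$.

Given the data, $Z'$ is independent of $(a,X,Y)$. The mean of $S(b)$ over $X,Y$ is even in $b$. Both this mean and its derivative in the variance of $X+Y$ are $O(b^2)$. So the two signs of $a$ cancel up to $\tilde O(\kappa s)\lesssim s/\sqrt d$.

Now use (12), (13) and $|\Pi(\alpha^\circ+b_0)|_n\lesssim\lambda\hat\rho\sqrt\kappa$ to obtain
$$s|\bar\xi|_n\lesssim\hat\rho\sqrt\kappa\,d^{-1/4}(T+\hat\rho\sqrt\kappa)+\frac s{\sqrt d}+T^6+s\lambda\hat\rho\,(T^2+\sqrt\kappa).$$
The first claim follows on dividing by $s=\rho\kappa$ and using $T^2\lesssim s+1/d$. For the second, divide by $\sqrt s$ and use also $T\sqrt d\ge1$, $s\lesssim\lambda$ and $s\lesssim\hat\rho(T^2+\kappa)$.

For a fresh input, the first and third terms are treated in the same way. The second has no diagonal summand, so Lemma B.3(a) bounds it by $\tilde O(\hat\rho/\sqrt n)=\tilde O(sd^{-\chi/2})$. The exceptional inputs have measure $d^{-\omega(1)}$, and all the functions involved have polynomially bounded fourth moments. This proves the last claim. ∎

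**Lemma A.3 (Gradients).** *Let $\alpha^\circ$ be admissible with $\|\alpha^\circ\|_*\le1$, let $|b_0|\le1$, and let $\alpha=(I-\Pi)(\alpha^\circ+b_0)$. Define*
$$\Gamma(w)=\mathbb E[(\bar\alpha^\circ+b_0)\sigma(w\cdot x)],\qquad H(a,w)=a\Gamma(w),$$
*with $\nabla\Gamma(0)=0$. For every $\theta$ and $j$, with $D=|\theta^j-(a_j,\tilde w_j)|$,*
$$\big|(J(\theta)^*\alpha)^j-\nabla H(\theta^j)-(0,a_jv_j(\alpha^\circ))\big|\lesssim\sqrt\kappa\,\big(\sqrt D+D+\sqrt\kappa+|b_0|\big).$$

*Proof.* Let $\theta^j=(a,w)$. If $w=0$, then $D\ge1/2$ and (11) suffices. Otherwise, since $\langle\alpha,x\rangle_n=0$, we have $g=\langle\alpha,(\sigma'(w\cdot x)-\frac12)x\rangle_n$. We treat the three parts of $\alpha$ in turn.

The subtracted linear function has slope $\tilde O(\sqrt\kappa)$. Its population contribution is zero by parity, so it contributes $\tilde O(\kappa)$ by Lemma B.1(c). By the same lemma, the constant contributes its population value up to $\tilde O(\sqrt\kappa|b_0|)$.

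At $w=\tilde w_j$, the part $\alpha^\circ$ contributes $v_j(\alpha^\circ)+\tilde O(n^{-1/2})$ by Lemma B.3(a), and the population value for $\bar\alpha^\circ$ is zero. Moving to $w$ changes the integrand on two wedges of probability $O(\min\{D,1\})$. Lemma B.3(b) therefore gives
$$g=\nabla\Gamma(w)+v_j(\alpha^\circ)+\tilde O\big(\sqrt{\kappa\min\{D,1\}}+\kappa+\sqrt\kappa|b_0|\big).$$
Substitute this into $(w\cdot g,ag)$, and use (11) and $w\cdot\nabla\Gamma=\Gamma$. ∎

The Hermite expansion of $\sigma$ gives
$$\mathbb E[\sigma(w\cdot x)]=c_0|w|,\qquad\mathbb E[\psi_k\sigma(w\cdot x)]=\frac{u_k^2}{2\sqrt\pi|w|}.\tag{16}$$
For $k>K$, $\mathbb E[\varphi_k\sigma(w\cdot x)]$ is $|w|$ times a quartic form in $u/|w|$. After multiplication by $a$, each of these functions is 2-homogeneous, is smooth where $w\ne0$, and has gradient $O(|(a,w)|)$. So each gradient satisfies a Lipschitz bound between an arbitrary point and any point within $o(1)$ of an initial neuron.

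The comparison needs the sharp constant in this bound, because errors must not grow faster than the signal. It needs that constant even for neurons far from the reference, since we control distances only on average.

**Lemma A.4 (One-sided stability).** *Let $t_L\le t<t_R$. Let $\theta$ satisfy (10), and suppose that $e=\theta-\bar\theta_t$ has $\|e\|\le\sqrt s$. Put $U=J(\theta)^*\alpha_t-(\bar\theta_{t+1}-\bar\theta_t)/h$. For a sequence $g_t$ as in Lemma A.1(c), independent of $\theta$,*
$$\langle e,U\rangle\le g_t\|e\|^2+\tilde O(\lambda)(EG+s^{3/2})\|e\|,\qquad\|U\|\lesssim\lambda(\|e\|+EG+s^{3/2}).$$

*Proof.* Let $H$ be the function of Lemma A.3 for $\alpha_t$, and let $\Delta$ denote the increment over one step. Then $\Delta\beta_k=hb_k/\sqrt\pi$ and $\Delta P=hc_0b_0$. Put $S_j=\frac12\sum_k\Delta\beta_k\bar u_{jk}^2$.

We have $\bar a_j=a_j+\tilde O(T^2)$ and $|\bar w_j|=1+\tilde O(T^2+\sqrt\kappa)$. Differentiating (14) and (16) shows that both $\Delta\bar\theta^j$ and $h\nabla H(\bar\theta^j)+h(0,a_jv_j(\alpha^\circ))$ equal
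$$\Big(\Delta P+S_j,\ \ a_j(\Delta P-S_j)\bar w_j+a_j\big((\Delta\beta_k\bar u_{jk})_k,\ hv_j(\alpha^\circ)\big)\Big)$$
up to $\tilde O(h\lambda\hat\rho(T^3+T\sqrt\kappa+\kappa))$. The distances $D$ in Lemma A.3 have root mean square $\tilde O(T+\sqrt\kappa)$. Hence $U^j=\nabla H(\theta^j)-\nabla H(\bar\theta^j)$, up to an error of norm
$$\tilde O(\lambda\hat\rho)\Big(\sqrt{\kappa(T+\sqrt\kappa)}+T^3\Big)\lesssim\lambda(EG+s^{3/2}).$$

It remains to prove $\langle e^j,\nabla H(\theta^j)-\nabla H(\bar\theta^j)\rangle\le g_t|e^j|^2$. The constant and quartic parts contribute at most $C(s+d^{-3/4})|e^j|^2$. The rest of $H$ is $\sum_{k\le K}b_kH_k/(2\sqrt\pi)$, where $H_k=au_k^2/|w|$.

Let $\theta^\circ=(a_j,0,w^\circ)$ with $w^\circ=\tilde w_j/|\tilde w_j|$. This point is within $o(1)$ of $\bar\theta^j$. Fix a small $\varepsilon>0$. The only nonzero entry of the Hessian of $H_k$ at $\theta^\circ$ is $\partial_{u_k}^2H_k=2a_j$. So for $|e^j|\le\varepsilon$, the required bound holds with a factor $1+O(\varepsilon)$.

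Suppose that $|e^j|>\varepsilon$. We may replace $\bar\theta^j$ by $\theta^\circ$, where $\nabla H_k=0$. By (10), we may also clip $a$ to $[-|w|,|w|]$. These changes cost $o(1)\max_k|b_k|\,|e^j|^2$. The case $w=0$ is then trivial. Otherwise put $\varsigma=|u|^2/|w|^2$. Direct differentiation gives
$$\langle\theta^j-\theta^\circ,\nabla H_k(\theta^j)\rangle=\frac{u_k^2}{|w|}\Big(2a-a_j+\frac{a\,\tilde w\cdot w^\circ}{|w|^2}\Big).$$
Since $|a|\le|w|$ and $\varsigma|\tilde w|^2=(1-\varsigma)|u|^2$, the absolute values sum to at most
$$\begin{aligned}|u|^2+\sqrt\varsigma|u||a-a_j|+\varsigma|\tilde w|&\le2|u|^2-\varsigma|u|^2+\sqrt\varsigma|u|\big(|a-a_j|+\big|1-|\tilde w|\big|\big)\\&\le2|u|^2+\tfrac14\big(|a-a_j|+\big|1-|\tilde w|\big|\big)^2\le2|\theta^j-\theta^\circ|^2.\end{aligned}$$
This gives the same constant as in the first case. Let $\varepsilon$ tend to zero slowly with $d$. ∎

### A.4 Proof of Theorem 4.3

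**The kernel stays constant.** On the ball $\|\theta-\theta_0\|\le2\kappa^{2/3}$, Lemma B.4 with $\delta=\sqrt\kappa$ gives $\|J(\theta)-J_0\|=o(\sqrt\kappa)$, because $d\kappa^{4/3}\le d^{-1/15}$. By Lemma B.1(e), on this ball
$$\|J(\theta)^*\xi\|=(1+o(1))\|J_0^*\xi\|\ge\sqrt\kappa\,|\xi|_n/C\quad\text{for all }\xi.$$
Suppose that $\|\theta_{t'}-\theta_0\|\le\kappa^{2/3}$ for all $t'\le t$, where $t<t_L$. Inductively $|r_t|_n\lesssim1$, so the next step stays in the ball. By (8) and (9),
$$s_{t+1}|r_{t+1}|_n\le s_t|r_t|_n+C(s_{t+1}-s_t)-h\sqrt\kappa\,\|J_t^*r_t\|/C.$$
Summing this inequality gives the first bound below, and iterating it gives the second:
$$\|\theta_t-\theta_0\|\lesssim\frac{s_t}{\sqrt\kappa}\lesssim\kappa^{3/4},\qquad|r_t|_n\le|r_0|_n\exp\Big(-\frac{h\kappa}C\sum_{t'<t}M_{t'}\Big)+C\lambda\rho_t.\tag{17}$$
This closes the induction and proves the claims about the kernel and the training loss.

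**The test loss stays large.** By (16), the correlation of the network with $N^*$ is $M_t\operatorname{avg}_jH^*(\theta_t^j)$, where $H^*=\sum_k\mu_kH_k/(2\sqrt\pi)$. At initialization this average is $\tilde O(1/(d\sqrt m))$ with high probability, and each gradient is $\tilde O(d^{-1/2})$. By (17), the correlation is at most
$$\tilde O(M_t)\Big(\frac1{d\sqrt m}+\frac{s_t}{\sqrt{d\kappa}}+\frac{s_t^2}\kappa\Big)=o(1).$$
Expanding the square gives $L(\theta^{(t)})\ge|\mu|^2-o(1)$. ∎

The next stage needs a sharper description of the endpoint.

**Lemma A.5 (End of the lazy regime).** *We have $\|\theta_{t_L}-\bar\theta_{t_L}\|\lesssim\lambda^{-1/2}\kappa$.*

*Proof.* Put $V=(\bar\theta_{t_L}-\theta_0)/s_{t_L}$ and $\alpha^\dagger=(I-\Pi)B_{t_L}/s_{t_L}$, so that $|\alpha^\dagger|_n\lesssim1/\kappa$. We claim that whenever $\|\theta-\theta_0\|\lesssim\kappa^{3/4}$,
$$\|J(\theta)^*\alpha^\dagger-V\|\lesssim\kappa^{-1/4},\qquad|J(\theta)V-y|_n\lesssim\kappa^{1/4}.\tag{18}$$

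Consider the parameter with neurons $\big(0,a_j((\beta_ku_{jk})_k,v_j(B))\big)$, evaluated at $t_L$. By (14), it is within $\tilde O(\kappa)$ of $s_{t_L}V$. By Lemma A.3 and (16), it is also within $\tilde O(\kappa)$ of $s_{t_L}J(\theta)^*\alpha^\dagger$. Here we use $\|B\|_*\lesssim\kappa^{1/4}$ and that the distances $D$ have root mean square $\tilde O(\sqrt\kappa)$. This proves the first bound.

Every $|V^j|$, and the inner product of every hidden weight of $V$ with every $x_i$, is $\tilde O(\kappa^{-1/2})$. Lemma B.5 thus gives $|(J(\theta)-J_0)V|_n\lesssim\kappa^{1/4}$. The average of $J(\theta)V$ over $[\theta_0,\bar\theta_{t_L}]$ is $M_{t_L}(f(\bar\theta_{t_L})-f(\theta_0))$. By Lemmas A.1 and A.2, this is $y+\tilde O(\kappa^{1/4})$. The second bound follows.

Let $\dot s_t=(s_{t+1}-s_t)/h\sim2\lambda s_t$, $\xi_t=r_t-\dot s_t\alpha^\dagger$ and $W_t=J_t^*\alpha^\dagger-V$. By (8),
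$$s_{t+1}\xi_{t+1}=s_t\xi_t-h\tilde J_t(J_t^*\xi_t+\dot s_tW_t)+h\dot s_t(y-\tilde J_tV)-(s_{t+1}\dot s_{t+1}-s_t\dot s_t)\alpha^\dagger.$$
The last two terms have norm $\tilde O(h\lambda s_t\kappa^{1/4})$. Square this identity, and use $|\xi|_n\le C\|J^*\xi\|/\sqrt\kappa$ and $\|\tilde J-J\|=o(\sqrt\kappa)$:
$$s_{t+1}^2|\xi_{t+1}|_n^2\le s_t^2|\xi_t|_n^2-hs_t\|J_t^*\xi_t\|^2+\tilde O(h\lambda^2s_t^3\kappa^{-1/2}).$$
Hence $\sum_{t'\le t}hs_{t'}\|J_{t'}^*\xi_{t'}\|^2\lesssim s_0^2+\lambda s_t^3\kappa^{-1/2}$.

Divide time into $O(\ln d)$ blocks on which $s_t\in[S,2S]$. Each has $O(1/(h\lambda))$ steps. By Cauchy–Schwarz and $s_0\le d^{-2}$, on each block
$$\sum h\|J_t^*\xi_t\|\lesssim\frac{s_0}{\sqrt{\lambda S}}+S\kappa^{-1/4}\lesssim\lambda^{-1/2}\kappa.$$
Finally, $\theta_t-\theta_0-s_tV$ starts at $-s_0V=\tilde O(\kappa)$ and has increments $hJ_t^*\xi_t+h\dot s_tW_t$. Summing them proves the lemma. ∎

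### A.5 Proof of Theorem 4.4

**Tracking the parameters.** Let $e_t=\theta_t-\bar\theta_t$. We show that
$$\|e_t\|\lesssim\varepsilon_t:=\lambda^3\hat\rho_t\sqrt{\rho_t/d}+s_t^{3/2}\qquad(t_L\le t\le t_R).\tag{19}$$
Note that $\varepsilon/\sqrt s\le\lambda^3\hat\rho+s$ and $d\varepsilon^2\le C\lambda^6\rho^3$. We first check that
$$\lambda^{-1/2}E_tG_t\lesssim\lambda^3\hat\rho_t\sqrt{\rho_t/d}.\tag{20}$$
For $\kappa^{1/4}\le\rho\le1$, we have $G\le C$ and
$$\sqrt d\,E/\rho^{3/2}\le\sqrt d\,\kappa^{5/8}+(d\kappa)^{-1/4}\le C\lambda^4.$$
For $\rho\ge1$, Lemma A.1(c) gives
$$\sqrt d\,EG/\sqrt\rho\le d^{-(1-(2K+3)\chi)/4+o(1)}\le\lambda^7.$$
Both estimates use the restrictions on $\chi$ and $\zeta$. In particular, Lemma A.5 gives (19) at $t_L$.

Assume the weaker bound $\|e\|\le\lambda^{-1/4}\varepsilon$ up to time $t$. Let $\Lambda$ be the largest value of $\|J(\theta)-J(\theta')\|$ on the ball of radius $\lambda^{-1/4}\varepsilon_t$ around $\bar\theta_t$. Lemma B.4 gives
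$$M\Lambda^2\lesssim\frac{\varepsilon^2}{\sqrt\lambda\,s}+\Big(\frac{\varepsilon^2}{\sqrt\lambda\,s\rho}\Big)^{1/3}+\frac\kappa{\sqrt s}+\frac1\rho\Big(\frac{d\varepsilon^2}{\sqrt\lambda}\Big)^{1/3}\lesssim\lambda^{3/2}.\tag{21}$$

Put $\xi_t=r_t-\alpha_t$. Then $e_{t+1}=e_t+hJ_t^*\xi_t+hU$, with $U$ as in Lemma A.4. Also $f(\theta_t)-f(\bar\theta_t)=s(\bar\xi-\xi)$, and this vector differs from $J_te_t$ by at most $\Lambda\|e\|$. Therefore
$$2\langle e,J^*\xi\rangle\le-2s|\xi|_n^2+2|\xi|_n\big(s|\bar\xi|_n+\Lambda\|e\|\big)\le-s|\xi|_n^2+2s|\bar\xi|_n^2+2M\Lambda^2\|e\|^2.$$
Since $c_1$ is small, $2h^2\|J^*\xi\|^2\le hs|\xi|_n^2/2$. Lemmas A.2 and A.4, together with (21), now give
$$\|e_{t+1}\|^2+\frac{hs_t}2|\xi_t|_n^2\le\Big(1+2hg_t+\frac{h\lambda}{\ln d}\Big)\|e_t\|^2+\tilde O(h\lambda)\big(\lambda^{-1}E_t^2G_t^2+s_t^3\big).\tag{22}$$
Divide by $G_{t+1}^2$ and sum, using $h\lambda t_R\le C\ln d$ and Lemma A.5:
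$$\|e_{t+1}\|\lesssim\lambda^{-1/2}E_tG_{t+1}+\max_{t'\le t}\frac{G_{t+1}}{G_{t'}}s_{t'}^{3/2}.$$
If $\rho_{t'}\le\ln^2d$, then $s_{t'}^{3/2}\lesssim E_t$, so the first term dominates. Otherwise Lemma A.1(c) bounds the second term by $\tilde O(s_{t+1}^{3/2})$. With (20), this proves (19) at time $t+1$ and closes the induction.

**Training loss.** Sum (22) over any $\lceil1/h\rceil$ consecutive steps. At one of them, $|\xi|_n\lesssim\varepsilon/\sqrt s\lesssim\lambda$, and so $|r|_n\lesssim\lambda$. The same bound holds at $t_L$ by (17).

The segment $[\theta_t,\theta_{t+1}]$ lies within $\tilde O(\varepsilon_t+h)=\tilde O(\varepsilon_t)$ of $\bar\theta_t$. Hence (8), (9) and (21) give $|r_{t+1}|_n\le|r_t|_n+Ch\lambda$. It follows that $|r_t|_n\lesssim\lambda$ at every step.

**The network on test inputs.** We have $M|f(\theta_t)-f(\bar\theta_t)|_n\le|r|_n+|\alpha|_n+|\bar\xi|_n\lesssim\lambda$. Lemma B.6 then gives
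$$M\|f(\theta_t)-f(\bar\theta_t)\|_{L^2}\lesssim\lambda+M(\sqrt s+\sqrt\kappa)\,\varepsilon\lesssim\lambda.$$
Let $\ell_k=M\sinh|2\beta_k|/(2\sqrt\pi d)$. By Lemma A.2 and (12), the network is within $o(1)$ in $L^2$ of $\sum_k\operatorname{sgn}(\mu_k)\ell_k\psi_k$.

Put $\phi=2|\beta_k|/\ln(d\kappa)$. Equation (7) reads
$$\ell_k+\tau_t\phi=|\mu_k|+o(1),\qquad\text{and}\qquad\frac{\ell_k}{\tau_t\phi}=\frac{2\sinh|2\beta_k|}{\pi|\beta_k|\,d\kappa}.$$
Fix $\varsigma>0$. If $\phi\le1-\varsigma$, then $\ell_k=o(1)$ and $\tau_t\ge|\mu_k|-o(1)$. If $\phi\ge1+\varsigma$, then $\tau_t=o(1)$ and $\ell_k=|\mu_k|+o(1)$. In the remaining case $\tau_t\phi=\tau_t+O(\varsigma)$. Since $\varsigma$ is arbitrary, $\ell_k=(|\mu_k|-\tau_t)_++o(1)$.

**The weights.** We have $\|\theta_t-\theta_0\|=o(1)$, which gives the claim about the norm. In the reference network, the average squared $k$-th coordinate of the hidden weights is $(1+o(1))\cosh(2\beta_k)/d$. Multiply by $M$, and use $\sqrt M\|e\|=o(1)$ and $\cosh2\beta_k=\sinh|2\beta_k|+O(1)$. ∎

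### A.6 Proof of Theorem 4.5

In this subsection, $(a_j,w_j)$ denotes a current neuron in the original variables. Let $\mathcal L=L_n+\frac\lambda2|\theta|^2$. Theorem 4.4 gives $\mathcal L(\theta^{(t_R)})\le2/\ln\ln d$.

Expand the squared loss into products of neurons and labels. Lemma B.1 gives, for all $\theta$,
$$|L(\theta)-2L_n(\theta)|\lesssim\sqrt\kappa\,(1+|\theta|^2)^2.$$
When $\mathcal L\le1$, this is $\tilde O(\sqrt\kappa/\lambda^2)=o(1)$. It therefore suffices to keep $\mathcal L\le3/\ln\ln d$.

**Up to $t_{\max}$.** Suppose that $\mathcal L(\theta)\le1$, and write the step as $\theta\mapsto\theta-\eta D$. Let $W_j$ be the set of inputs on which neuron $j$ changes its activation, and let $S=\sum_ja_j^2(\mathbb P(W_j)+\kappa)$. By Lemma B.1(c), the change in the outputs differs from its linearization by $\tilde O(\eta|D|\sqrt S+\eta^2|D|^2)$. The change itself is $O(\eta|D|/\sqrt\lambda)$. Hence
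$$\mathcal L(\theta-\eta D)\le\mathcal L(\theta)-\tfrac\eta2|D|^2+\tilde O(\eta|D|\sqrt S)\le\mathcal L(\theta)+\tilde O(\eta S).$$
If $|a_j|\le2|w_j|$, then $\mathbb P(W_j)\le C\eta$. By (10), the other neurons have $\sum a_j^2\lesssim M_t/\sqrt d$. So $S\lesssim1/(\lambda\sqrt d)$. The total increase in $d^{1/3}/\eta$ steps is $\tilde O(d^{-1/6}/\lambda)$, which is small enough.

**For all time.** We use the standard argument for tame objectives (Davis et al., 2020; Bolte and Pauwels, 2021). Fix the data. Let $\mathcal D(\theta)$ be the set of directions $D$ obtained by letting each $\sigma'(0)$ range over $[0,1]$. This map is semialgebraic and locally bounded, with a closed graph and convex values.

Along an absolutely continuous path, a preactivation has zero derivative at almost every time at which it vanishes. So, almost everywhere, $\frac d{dt}\mathcal L=\langle D,\dot\theta\rangle$ for every $D\in\mathcal D(\theta)$. The semialgebraic set $\{0\in\mathcal D\}$ has finitely many components, each connected by rectifiable paths. Thus $\mathcal L$ takes finitely many values on it. Choose a nontrivial interval $[l_1,l_2]$ inside $(2/\ln\ln d,\,3/\ln\ln d)$ that avoids them.

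By compactness, $\mathcal D$ is bounded away from zero on $\{l_1\le\mathcal L\le l_2\}$. Every solution of $\dot\theta\in-\mathcal D(\theta)$ that starts in $\{\mathcal L\le l_2\}$ therefore stays there. At time one it lies below $l_2$ by a uniform margin.

As $\eta\to0$, interpolated GD trajectories have subsequences that converge uniformly on bounded time intervals to such solutions. So for all small $\eta$, GD started in $\{\mathcal L\le l_2\}$ stays below $3/\ln\ln d$ for $\lceil1/\eta\rceil$ steps and ends in $\{\mathcal L\le l_2\}$. This can be iterated forever. The required bound on $\eta$ is positive for every data set. Choose $\eta_0$ so that it lies below this bound with probability at least $1-1/d$. ∎

## B. Technical Lemmas

We use the notation of Appendix A.1 and write $\mathbb P_n$ for the empirical measure. Halfspaces pass through the origin and may be open or closed.

**Lemma B.1 (Concentration).** *With high probability, the following hold for all $i\ne i'$ and $j\ne j'$.*

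*(a) We have $|z_i|\le\ln d$, $|x_i|^2=d+\tilde O(\sqrt d)$ and $|x_i\cdot x_{i'}|\lesssim\sqrt d$. We have $|w_j|=1+\tilde O(d^{-1/2})$, $|u_j|+|w_j\cdot w_{j'}|\lesssim d^{-1/2}$ and $|w_j\cdot x_i|\lesssim1$. Also $\|\operatorname{avg}_jw_jw_j^\top\|\le2/d$, $|f(\theta_0)(x_i)|\lesssim m^{-1/2}$ and $|y|_n^2=|\mu|^2+\tilde O(n^{-1/2})$. The sample covariance has its spectrum in $[1/2,2]$.*

*(b) For every $v$, the set $I(v)=\{i:|v\cdot x_i|>|v|\ln d\}$ has at most $d$ elements. For every set $I$ of size at most $2d$, $\frac1n\sum_{i\in I}(v\cdot x_i)^2\lesssim\kappa|v|^2$.*

*(c) Let $S$ be an intersection of at most four halfspaces. Let $F$ be the product of $\mathbf 1_S$, at most one $\varphi_k$, and at most two linear functions of unit slope. Then $|\mathbb E_nF-\mathbb EF|\lesssim\sqrt{\kappa\,\mathbb P(S)}+\kappa$.*

*(d) For all $\varsigma,\varsigma'\ge0$,*
$$\operatorname{avg}_j\mathbf 1\{|w_j\cdot x_i|\le\varsigma\}\lesssim\varsigma+m^{-1/2},\qquad\mathbb P_n\big(|w_j\cdot x|\le\varsigma,\ |w_{j'}\cdot x|\le\varsigma'\big)\lesssim\varsigma\varsigma'+1/n.$$

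*(e) For every $\xi$, $\|J_0^*\xi\|^2\ge\kappa|\xi|_n^2/C$.*

*Proof.* Part (a) consists of standard Gaussian estimates. For (b), a union bound shows that every set $I$ of rows of the data matrix has squared operator norm at most $C(d+|I|\ln n)$.

For a class of sets of VC dimension $V$, the relative deviation inequality (Vapnik, 1998) gives $|\mathbb P_n(S)-\mathbb P(S)|\lesssim\sqrt{\mathbb P(S)V/n}+V/n$ uniformly, with failure probability $d^{-\omega(1)}$. For (c), truncate $|z|$ and the linear factors at $\ln d$. By (b), this costs $\tilde O(\kappa)$. Then integrate the inequality over the level sets of the positive and negative parts of $F$. These lie in $S$ and form a class with $V=O(d)$. For (d), apply the inequality to intervals and rectangles, for which $V=O(1)$.

For (e), the hidden layer's contribution to $J_0J_0^*$ has expected entries
$$\frac{|x_i||x_{i'}|}n\,\varrho\Big(\frac14+\frac{\arcsin\varrho}{2\pi}\Big),\qquad\varrho=\cos(x_i,x_{i'}).$$
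The power series in $\varrho$ has nonnegative coefficients. By the Schur product theorem, we may keep only the sixth power. That matrix has unit diagonal and off-diagonal row sums $\tilde O(n/d^3)$. Finite width changes the operator by $\tilde O(d/\sqrt m)=o(\kappa)$. ∎

**Lemma B.2 (The matrix $A$).** *With high probability, $\|A\|\le d^{-\chi/4}$ and, for all $i$ and $\ell\ge0$,*
$$\big|(A^\ell)_{ii}-[\omega^\ell]\big|\lesssim(\ell+1)^24^{-\ell}d^{-1/2}.$$

*Proof.* We use Theorem 5.62 of Vershynin (2012). It states that if $Y_1,\dots,Y_n\in\mathbb R^D$ are independent and isotropic, with $D\ge n$ and $|Y_i|^2=D$, then
$$\mathbb E\big\|(Y_i\cdot Y_{i'}/D)_{ii'}-I\big\|\le C\sqrt{\frac{R\ln n}D},\qquad R=\frac1D\,\mathbb E\max_i\sum_{i'\ne i}(Y_i\cdot Y_{i'})^2.$$
Let $Y_i$ list an orthonormal basis of spherical harmonics of degree two at $\tilde x_i/|\tilde x_i|$. Then $Y_i\cdot Y_{i'}/D=((d-K)\cos_{ii'}^2-1)/(d-K-1)$, so $\mathbb E\|A\|\lesssim\sqrt n/d$. Markov's inequality gives the first claim.

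Let $\mathcal G$ be the set of matrices $\tilde X$ with $\|A\|\le1/4$, operator norm at most $2\sqrt n$, row norms at least $\sqrt d/2$, and off-diagonal cosines at most $\ln d/\sqrt d$ in absolute value. It has high probability and is invariant under row permutations. On $\mathcal G$, the cosine matrix is $C$-Lipschitz in $\tilde X$ for the Frobenius norm. Hence $(A^\ell)_{ii}$ is $\tilde O(\ell4^{-\ell}d^{-1/2})$-Lipschitz on $\mathcal G$. The McShane extensions of these $n$ functions have the same law. Gaussian concentration and a union bound over $i$ and $\ell$ finish the proof. ∎

**Lemma B.3 (Admissible vectors).** *Within the events above, each of the following fails with probability $d^{-\omega(1)}$.*

*(a) Let $F\in\mathbb R^n$ be a given function of $\tilde x_1,\dots,\tilde x_n$ and of randomness independent of the data. For all admissible $\alpha$,*
$$|\langle\alpha,F\rangle_n|+\max_k|\langle\alpha,z_kF\rangle_n|\lesssim\|\alpha\|_*|F|_n/\sqrt n.$$
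*In particular, $\max_i|\alpha_i|\lesssim\|\alpha\|_*$.*

*(b) For all admissible $\alpha$ and all intersections $S$ of two halfspaces,*
$$\big|\langle\alpha,\mathbf 1_Sx\rangle_n-\mathbb E[\bar\alpha\,\mathbf 1_Sx]\big|\lesssim\|\alpha\|_*\big(\sqrt{\kappa\,\mathbb P(S)}+\kappa\big).$$

*Proof.* The $\ell$-th Taylor coefficient of $p_k$ is at most $2^\ell\|\alpha\|_*$ in absolute value. So it suffices to treat $A^\ell\varphi$, for $\varphi=\varphi_k$, with bounds that carry a factor $(\ell+1)^24^{-\ell}$. Truncate $\varphi$ at $|z|\le\ln d$ and recenter it. This changes its training values by $d^{-\omega(1)}$, and gives $|\varphi|\le R_0$ with $R_0\lesssim1$.

Condition on everything except the $z_i$. Let each $F_i$ be a function of $z_i$, and let $\Sigma=\sum_{i\ne i'}F_i(A^\ell)_{ii'}\varphi(z_{i'})$. For a uniformly random subset $I$ of indices, $\Sigma$ is four times the mean of the same sum restricted to $i\in I$ and $i'\notin I$. Apply Jensen's inequality, bound $\mathbf 1\{|F|\le R\}$ by $\mathbf 1\{|F_I|\le R\}$, condition on $(z_i)_{i\in I}$, and use Hoeffding's lemma. For every real $b$ this gives
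$$\mathbb E\big[e^{b\Sigma}\,\mathbf 1\{|F|\le R\}\big]\le\exp\big(8b^2R_0^2R^216^{-\ell}\big).\tag{23}$$
This bounds the off-diagonal sums in (a). The diagonal sums have independent terms that are centered up to $d^{-\omega(1)}$, because $\varphi_k$ is orthogonal to affine functions. Hoeffding's inequality applies to them.

For (b), take $F=\mathbf 1_S\,(v\cdot x)$ with $|v|=1$. By Lemmas B.2 and B.1(c), the diagonal sum divided by $n$ equals $[\omega^\ell]\,\mathbb E[\varphi F]$ up to the allowed error.

For the off-diagonal sum, let $v$ and the two normals range over a $d^{-2}$-net, which has size $e^{O(d\ln d)}$. By Lemma B.1(c), we may take $R^2=\tilde O(n(\mathbb P(S)+\kappa))$ in (23). A union bound then gives the required estimate on the net. Rounding the normals changes $\mathbf 1_S$ on $\tilde O(d)$ samples. By the entrywise bound in (a) and Lemma B.1(b), this costs $\tilde O((\ell+1)^24^{-\ell}\kappa)$. ∎

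Call $\bar\theta$ *$\delta$-regular* if $|\bar a_j-a_j|$, $|\bar w_j-w_j|$ and $|(\bar w_j-w_j)\cdot x_i|$ are at most $\delta$ for all $i,j$.

**Lemma B.4 (Stability of the Jacobian).** *Let $\bar\theta$ be $\delta$-regular with $\kappa\le\delta\le1/10$. If $\|\theta-\bar\theta\|\le\varepsilon\le1$ and $\varepsilon\sqrt\kappa\le\delta^2$, then*
$$\|J(\theta)-J(\bar\theta)\|^2\lesssim\varepsilon^2+(\delta^2\kappa\varepsilon^2)^{1/3}+\delta\kappa+\kappa(d\varepsilon^2)^{1/3}.$$

*Proof.* Let $e_j$ be the difference of the hidden weights of neuron $j$, and let $W_j$ be the set on which its two activations differ. On $W_j$ we have $|\bar w_j\cdot x|\le|e_j\cdot x|$. The angles between the lines spanned by the $\bar w_j$ are bounded below. So Lemma B.1(c) gives, for $j\ne j'$,
$$\mathbb P_n(W_j)\lesssim|e_j|+\kappa,\qquad\mathbb P_n(W_j\cap W_{j'})\lesssim|e_j||e_{j'}|+\kappa.$$
If $x_i\in W_j$ and $\varsigma>0$, then either $|e_j\cdot x_i|>\varsigma$ or $|w_j\cdot x_i|\le\varsigma+\delta$. Take $\varsigma=(d\varepsilon^2)^{1/3}$. Markov's inequality and Lemma B.1(d) give
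$$\operatorname{avg}_j\mathbf 1_{W_j}(x_i)\lesssim\delta+(d\varepsilon^2)^{1/3}\quad\text{for every }i.\tag{24}$$

Take a unit direction with hidden weights $v_j$. Up to terms of norm $O(\varepsilon)$, its image under $J(\theta)-J(\bar\theta)$ is bounded entrywise by $C\operatorname{avg}_j\mathbf 1_{W_j}(x_i)|v_j\cdot x_i|$. Put $\delta'=(\kappa\varepsilon^2/\delta)^{1/3}\le\delta$, and split the pairs $(i,j)$ into three groups.

- *Pairs with $i\in I(v_j)\cup I(e_j)$.* Cauchy–Schwarz in $j$, (24) and Lemma B.1(b) bound the squared norm by $\tilde O(\kappa\delta+\kappa(d\varepsilon^2)^{1/3})$.
- *Other pairs with $|e_j|\le\delta'$.* Here $|w_j\cdot x_i|\lesssim\delta$ and $|v_j\cdot x_i|\lesssim|v_j|$. Cauchy–Schwarz and Lemma B.1(d) give $\tilde O(\delta(\delta'+\kappa))$.
- *Other pairs with $|e_j|>\delta'$.* These neurons form a fraction at most $(\varepsilon/\delta')^2$ of the total. Expanding the square and using the bound on $\mathbb P_n(W_j\cap W_{j'})$ gives $\tilde O(\varepsilon^2+\kappa(\varepsilon/\delta')^2+1/m)$.

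Adding the three bounds proves the lemma. ∎

**Lemma B.5 (Activation changes).** *Suppose that $\|\theta-\theta_0\|\lesssim\kappa^{3/4}$. Let $\pi_i$ be the fraction of neurons whose activation at $x_i$ differs between $\theta$ and $\theta_0$. Then $|\pi|_n\lesssim\kappa^{3/4}$.*

*Proof.* Let $e_j$ be the displacement of $w_j$. A change with $i\notin I(e_j)$ requires $|w_j\cdot x_i|\le|e_j|\ln d$. By Lemma B.1(d), these changes contribute squared norm $\tilde O(\kappa^{3/2}+1/n+1/m)$.

Now consider $i\in I(e_j)$. Changes with $|e_j\cdot x_i|\le\sqrt\kappa$ contribute a vector with entries $\tilde O(\sqrt\kappa)$ and mean at most $\kappa$. The others contribute a vector with entries at most one. By Lemma B.1(b), its mean is $\tilde O(\operatorname{avg}_j|e_j|^2)$. Both vectors have squared norm $\tilde O(\kappa^{3/2})$. ∎

**Lemma B.6 (From training inputs to test inputs).** *If $\theta$ and $\theta'$ lie within distance $\delta\le1$ of $\theta_0$, then*
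$$\|f(\theta)-f(\theta')\|_{L^2}\lesssim|f(\theta)-f(\theta')|_n+(\delta+\sqrt\kappa)\|\theta-\theta'\|.$$

*Proof.* Put $\varepsilon=\|\theta-\theta'\|$. The difference is an average, along the segment, of functions
$$\operatorname{avg}_j\sigma'((w_j+e_j)\cdot x)\,(v_j\cdot x),\qquad\operatorname{avg}_j|e_j|^2\le\delta^2,\quad\operatorname{avg}_j|v_j|^2\le C\varepsilon^2.$$
By Lemma B.1(c), its empirical and population inner products with any unit affine function differ by $\tilde O(\sqrt\kappa\,\varepsilon)$. This bounds the affine part.

For the remaining part, replace $w_j+e_j$ by $w_j$. For $j\ne j'$, the two changes have $L^2$ inner product $\tilde O((|e_j||e_{j'}|+d^{-2})|v_j||v_{j'}|)$. The total cost is thus $\tilde O((\delta+d^{-1})\varepsilon)$.

Let $\hat w_j=w_j/|w_j|$, and write $\sigma'(t)=\frac12+c_0t+R(t)$, where $R$ has Hermite degree at least three. The constant yields an affine function. The linear term yields a quadratic form whose centered part has norm at most
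$$C\|\operatorname{avg}_j\hat w_jv_j^\top\|_F\le C\varepsilon/\sqrt d,$$
by Lemma B.1(a). The Hermite tensors of $R(\hat w_j\cdot x)(v_j\cdot x)$ are multiples of the symmetrized $\hat w_j^{\otimes\ell}\otimes v_j$ with $\ell\ge3$, and of $(v_j\cdot\hat w_j)\hat w_j^{\otimes\ell}$ with $\ell\ge2$. So for $j\ne j'$, these functions have inner product $O((\hat w_j\cdot\hat w_{j'})^2|v_j||v_{j'}|)$. Their average therefore has norm $\tilde O(\varepsilon/\sqrt d)$. Since $d^{-1}\le\kappa$, the lemma follows. ∎
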